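# A SHORT PROOF OF THE ORACLE INEQUALITY FOR LEAST SQUARES SURVIVAL FUNCTION ESTIMATION UNDER INTERVAL CENSORING CASE 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouaziz, Brunel and Comte (2019) estimate a survival function from case 2 interval censored data by penalized least squares, the dimension being selected in a random collection. Their main theorem is an oracle inequality in a weighted $\mathbb L^2$-norm. It assumes inspection times that are independent of the lifetime and have bounded densities, and nested spaces whose bases satisfy $\sum_{j<m}\varphi_j^2\le c_\varphi^2m$. We give a short and complete proof for the same estimator and the same collections of models, under the same assumptions, and we obtain numerical constants. The proof quotes neither Talagrand's inequality nor the matrix Bernstein inequality. A single one-sided deviation of the Gram matrices, bounded by a direct computation, handles the random collection, the change of norm and the exceptional event.

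**MSC 2010 subject classification:** 62N02–62G05–60E15

**Keywords and phrases:** Interval censoring, least squares, model selection, oracle inequality, random Gram matrix.

## 1. Introduction

A lifetime $X_1$ with survival function $S(x)=\mathbb P(X_1>x)$ is interval censored (case 2) when one only learns its position with respect to two inspection times $L_1\le U_1$. The data are $(L_i,U_i,\delta_i)_{1\le i\le n}$, where

$$
\delta_i=\begin{cases}-1&\text{if } X_i\le L_i,\\ 0&\text{if } L_i<X_i\le U_i,\\ 1&\text{if } X_i>U_i.\end{cases}\tag{1}
$$

The $(X_i,L_i,U_i)$ are i.i.d., $X_1$ is independent of $(L_1,U_1)$, and $L_1,U_1$ have densities $f_L,f_U$.

Brunel and Comte (2009) treated the case of one inspection time as a regression on a random design, in the line of Baraud (2002), with compactly supported bases. Cohen et al. (2013) studied the stability of least squares through matrix concentration. Comte and Genon-Catalot (2020) then allowed non compact supports, by selecting among the dimensions whose empirical Gram matrix has a small enough inverse. Dussap (2023) extended this to multivariate designs. Bouaziz et al. (2019) adapted the method to model (1), and their Theorem 1 is the result we reprove.

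Their proof is presented as a sketch and rests on four lemmas: a consequence of the matrix Bernstein inequality (Tropp, 2015), a two-sided equivalence of norms, an application of Talagrand's inequality, and an almost sure bound obtained by eigenvalue computations. These give the result for a deterministic collection and the empirical norm. For the random collection and the weighted norm, they refer to the proof of Theorem 2 of Comte and Genon-Catalot (2020), where the random collection is enclosed between two deterministic ones. The enclosure and the two-sided equivalence are still used in recent work, see Comte and Neubert (2026, Section 4).

Our argument starts by reading the cutoff that defines the random collection as a lower bound $\tau_m$ on the eigenvalues of the empirical Gram matrix. Let $\Delta$ be the largest amount, in units of $\tau_m$, by which these matrices fall below their expectations. Then the squared weighted norm is at most $2(\Delta\vee1)$ times the squared empirical norm, for *every* sample and on *every* model that can be selected. This removes the enclosing collection and all upper deviations of the Gram matrices. It also bounds the loss on the exceptional event $\{\Delta>1\}$, while on $\{\Delta\le1\}$ every model of the deterministic collection can be selected. The noise enters only through its Euclidean projections, so no empirical process has to be studied.

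This reduction is our contribution. It leaves two moment bounds, which we prove in full by known methods. For $\Delta$ we use the exchangeable pair computation of Mackey et al. (2014), which extends Chatterjee (2007) to matrices. For the noise we use Gaussian linearization, as in Hsu et al. (2012). The principle that least squares on a fixed model only needs the lower tail of the Gram matrix is also known, see Oliveira (2016). Apart from Jensen's inequality, the only probability inequality we quote is Hoeffding's lemma.

Section 2 recalls the estimators. Section 3 describes the selection rule and states the theorem, which is proved in Section 4.

## 2. Definition of the projection estimators

**2.1. Projection spaces.** Let $I$ be an interval, bounded or not, and $\mathcal N$ a set of positive integers. For $m\in\mathcal N$, the space $\Sigma_m$ is spanned by functions $\varphi_0,\dots,\varphi_{m-1}$ that are orthonormal in $\mathbb L^2(I,dx)$ and vanish outside $I$. These functions may depend on $m$. We assume that, for some $c_\varphi>0$ and all $m\le m'$ in $\mathcal N$,

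$$
\Sigma_m\subset\Sigma_{m'},\qquad \sup_{x\in I}\sum_{j=0}^{m-1}\varphi_j^2(x)\le c_\varphi^2\,m.\tag{2}
$$

This covers the Laguerre basis (all $m$), the trigonometric basis (odd $m$) and dyadic histograms. From now on, the letters $m$ and $k$ denote elements of $\mathcal N$.

**2.2. Notation.** We write $|\cdot|$ for the Euclidean norm and $x\cdot y$ for the scalar product. For symmetric matrices, $A\preceq B$ means that $B-A$ is nonnegative, and $\lambda_{\min},\lambda_{\max}$ are the extreme eigenvalues. We set $\|A^{-1}\|_{\rm op}=+\infty$ if $A$ is singular.

With a function $t$ we associate the vector $\vec t=(t(L_1),\dots,t(L_n),t(U_1),\dots,t(U_n))\in\mathbb R^{2n}$ and

$$
\|t\|_n^2=\frac1n|\vec t\,|^2,\qquad \|t\|_{L+U}^2=\int t^2(x)\,(f_L+f_U)(x)\,dx .
$$

For deterministic $t$, we have $\mathbb E\|t\|_n^2=\|t\|_{L+U}^2$. The target is $S_I=S\mathbb 1_I$, which satisfies $\|S_I\|_{L+U}^2\le2$.

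Let $\phi_m(x)={}^t(\varphi_0(x),\dots,\varphi_{m-1}(x))$ and define

$$
A_{m,i}=\phi_m(L_i)\,{}^t\phi_m(L_i)+\phi_m(U_i)\,{}^t\phi_m(U_i),\qquad
\widehat\Psi_m=\frac1n\sum_{i=1}^nA_{m,i},\qquad \Psi_m=\mathbb E\widehat\Psi_m .
$$

The last two matrices are $\widehat\Psi_{m,L}+\widehat\Psi_{m,U}$ and $\Psi_{m,L}+\Psi_{m,U}$ in the notation of Bouaziz et al. (2019). They represent the quadratic forms $\|\cdot\|_n^2$ and $\|\cdot\|_{L+U}^2$ on $\Sigma_m$. By (2) and orthonormality,

$$
A_{m,i}\succeq0,\qquad \operatorname{Tr}A_{m,i}\le2c_\varphi^2m,\qquad \Psi_m\preceq\|f_L+f_U\|_\infty\,\mathrm{Id}.\tag{3}
$$

**2.3. Least squares estimator.** Define the response $\vec Y\in\{0,1\}^{2n}$ and the noise $\vec\varepsilon$ by

$$
Y_i=\mathbb 1_{\delta_i\ne-1}=\mathbb 1_{X_i>L_i},\qquad Y_{n+i}=\mathbb 1_{\delta_i=1}=\mathbb 1_{X_i>U_i},\qquad \vec\varepsilon=\vec Y-\vec S .
$$

The contrast and the estimator of Bouaziz et al. (2019) are

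$$
\gamma_n(t)=\frac1n\big(|\vec t\,|^2-2\,\vec t\cdot\vec Y\big),\qquad \widehat S_m=\arg\min_{t\in\Sigma_m}\gamma_n(t).\tag{4}
$$

Let $\Pi_m$ be the orthogonal projection of $\mathbb R^{2n}$ onto $\{\vec t:\ t\in\Sigma_m\}$. It depends only on the inspection times and has rank at most $m$. When $\widehat\Psi_m$ is invertible, $\widehat S_m$ is unique and its vector of values is $\Pi_m\vec Y$. In particular,

$$
\|\widehat S_m\|_n^2\le\frac1n|\vec Y|^2\le2.\tag{5}
$$

## 3. Model selection

For $n\ge2$, the random collection and the deterministic collection are

$$
\begin{aligned}
\widehat{\mathcal M}_n&=\Big\{m:\ m\big(\|\widehat\Psi_m^{-1}\|_{\rm op}^2\vee1\big)\le4\mathfrak c\,\frac n{\log n}\Big\},\\
\mathcal M_n&=\Big\{m:\ m\big(\|\Psi_m^{-1}\|_{\rm op}^2\vee1\big)\le\mathfrak c\,\frac n{\log n}\Big\},
\end{aligned}
\qquad \mathfrak c=\Big(6\wedge\frac1{\|f_L+f_U\|_\infty}\Big)\frac1{48c_\varphi^2}.\tag{6}
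$$

The selected dimension is any measurable choice of

$$
\hat m\in\arg\min_{m\in\widehat{\mathcal M}_n}\Big\{\gamma_n(\widehat S_m)+\kappa\frac mn\Big\}.\tag{7}
$$

If $\widehat{\mathcal M}_n$ is empty, we set $\widehat S_{\hat m}=0$. Any other $[0,1]$-valued function would do.

**Theorem 1.** *In model (1), let $n\ge2$, let $f_L+f_U$ be bounded and let the spaces $\Sigma_m$ satisfy (2). For every $\kappa\ge4$, the estimator given by (4), (6) and (7) satisfies*

$$
\mathbb E\big[\|\widehat S_{\hat m}-S_I\|_{L+U}^2\big]\le\inf_{m\in\mathcal M_n}\Big(34\inf_{t\in\Sigma_m}\|S_I-t\|_{L+U}^2+16\,\kappa\frac mn\Big)+\frac{140}n .
$$

This gives Theorem 1 of Bouaziz et al. (2019) with $\kappa_0=4$, $C=34$ and $C'=140$. In their statement, $C'$ is allowed to depend on $f_L$, $f_U$ and $\mathfrak c$.

**Remark 1.** Since $\kappa m\ge4$, the last term is at most $35\kappa m/n$. Their inequality therefore also holds with $C=51$ and $C'=0$. We have not optimized the constants. Their proof takes $\kappa\ge8$, and neither proof covers the value $\kappa=0.5$ used in their simulations.

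## 4. Proofs

**4.1. Proof of Theorem 1.** We may assume that $\mathcal M_n$ is not empty. Set $\tau_k=\sqrt{k\log(n)/(4\mathfrak cn)}$. Then (6) reads

$$
k\in\widehat{\mathcal M}_n\iff\lambda_{\min}(\widehat\Psi_k)\wedge1\ge\tau_k,\qquad
k\in\mathcal M_n\iff\lambda_{\min}(\Psi_k)\wedge1\ge2\tau_k.\tag{8}
$$

Both smallest eigenvalues are at most $2c_\varphi^2$, by the trace bound in (3). A member $k$ of either collection thus has $\tau_k^2\le\tau_k\le2c_\varphi^2$. Since $8c_\varphi^2\mathfrak c\le1$, this gives $k\le n/\log n<n+1$. So only the dimensions $k\le n$ matter, and we define

$$
\Delta=\max_{k\le n}\frac{\lambda_{\max}(\Psi_k-\widehat\Psi_k)}{\tau_k},\qquad
\xi=\max_{k\le n}\big(|\Pi_k\vec\varepsilon\,|^2-k\big)_+ .
$$

We shall bound the loss of each sample in terms of these two variables. They satisfy the following estimates, proved in Sections 4.2 and 4.3.

**Lemma 1.** *In the setting of Theorem 1, $\mathbb E\big[n^{6(\Delta-1)}\big]\le1/n$.*

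**Lemma 2.** *In the setting of Theorem 1, $\mathbb E[\xi]\le4$.*

By definition of $\Delta$,

$$
\Psi_k\preceq\widehat\Psi_k+\Delta\,\tau_k\,\mathrm{Id}\qquad\text{for all }k\le n.\tag{9}
$$

If $k\in\widehat{\mathcal M}_n$, then $\tau_k\mathrm{Id}\preceq\widehat\Psi_k$ by (8). Hence, for every sample,

$$
\|u\|_{L+U}^2\le2(\Delta\vee1)\,\|u\|_n^2\qquad\text{for all }k\in\widehat{\mathcal M}_n\text{ and }u\in\Sigma_k.\tag{10}
$$

Now fix $m\in\mathcal M_n$ and $t\in\Sigma_m$.

*Case $\Delta>1$.* By (10) and (5), $\|\widehat S_{\hat m}\|_{L+U}^2\le4\Delta$. This also holds when $\widehat{\mathcal M}_n$ is empty. As $\Delta\le e^{\Delta-1}$ and $e\le n^6$,

$$
\|\widehat S_{\hat m}-S_I\|_{L+U}^2\le8\Delta+4\le12\Delta\le12\,n^{6(\Delta-1)}.\tag{11}
$$

*Case $\Delta\le1$.* By (8) and (9), $\tau_m\le1$ and $\widehat\Psi_m\succeq\Psi_m-\tau_m\mathrm{Id}\succeq\tau_m\mathrm{Id}$. Thus $m\in\widehat{\mathcal M}_n$, and (7) gives

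$$
n\gamma_n(\widehat S_{\hat m})+\kappa\hat m\le n\gamma_n(t)+\kappa m .
$$

Put $k=m\vee\hat m\in\widehat{\mathcal M}_n$ and $u=\widehat S_{\hat m}-t$, which lies in $\Sigma_k$ because the spaces are nested. Since $u$ vanishes outside $I$ and $\Pi_k\vec u=\vec u$, we have $\vec u\cdot\vec Y=\vec u\cdot\vec S_I+\vec u\cdot\Pi_k\vec\varepsilon$. The previous display then becomes the usual basic inequality of penalized least squares:

$$
\begin{aligned}
|\vec u|^2&\le2\,\vec u\cdot(\vec S_I-\vec t\,)+2\,\vec u\cdot\Pi_k\vec\varepsilon+\kappa(m-\hat m)\\
&\le\tfrac12|\vec u|^2+4|\vec S_I-\vec t\,|^2+4(\xi+k)+\kappa(m-\hat m).
\end{aligned}
$$

The second line uses $2x\cdot y\le|x|^2/4+4|y|^2$ twice. Since $4k\le\kappa(m+\hat m)$, we get

$$
\|u\|_n^2\le8\|S_I-t\|_n^2+\frac{4\kappa m+8\xi}n .
$$

By (10), $\|u\|_{L+U}^2\le2\|u\|_n^2$, so that

$$
\begin{aligned}
\|\widehat S_{\hat m}-S_I\|_{L+U}^2&\le2\|S_I-t\|_{L+U}^2+4\|u\|_n^2\\
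&\le2\|S_I-t\|_{L+U}^2+32\|S_I-t\|_n^2+\frac{16\kappa m+32\xi}n.
\end{aligned}\tag{12}
$$

The right-hand sides of (11) and (12) are nonnegative, so their sum bounds the loss in both cases. Taking expectations and applying Lemmas 1 and 2,

$$
\mathbb E\big[\|\widehat S_{\hat m}-S_I\|_{L+U}^2\big]\le34\|S_I-t\|_{L+U}^2+16\kappa\frac mn+\frac{128+12}n .
$$

It remains to take the infimum over $t$ and $m$. $\square$

**4.2. Proof of Lemma 1.** We write out, for our matrices, the computation of Mackey et al. (2014, Lemmas 3.4, 3.7 and 4.3).

For symmetric matrices $W,W'$ and $\theta\ge0$,

$$
\operatorname{Tr}\big[(W-W')(e^{\theta W}-e^{\theta W'})\big]\le\frac\theta2\operatorname{Tr}\big[(W-W')^2(e^{\theta W}+e^{\theta W'})\big].\tag{13}
$$

For real numbers, this is the trapezoid bound for the integral of the convex function $s\mapsto\theta e^{\theta s}$. In general, take orthonormal eigenbases $(v_j)$ of $W$ and $(v'_l)$ of $W'$, with eigenvalues $w_j$ and $w'_l$. For any functions $p$ and $q$,

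$$
\operatorname{Tr}[p(W)q(W')]=\sum_{j,l}(v_j\cdot v'_l)^2\,p(w_j)\,q(w'_l).
$$

By cyclicity of the trace, both sides of (13) expand into terms of this form. So (13) is the sum of the scalar inequalities at the points $(w_j,w'_l)$, with weights $(v_j\cdot v'_l)^2$.

Fix $k\le n$ and set

$$
r=2c_\varphi^2k,\qquad b=r\wedge\|f_L+f_U\|_\infty,\qquad D_i=\Psi_k-A_{k,i}.
$$

The $D_i$ are i.i.d. and centered. By (3), their eigenvalues lie in $[-r,b]$, so $(b\,\mathrm{Id}-D_1)(r\,\mathrm{Id}+D_1)\succeq0$. As in the variance bound of Bhatia and Davis (2000), this yields

$$
D_1^2\preceq rb\,\mathrm{Id}-(r-b)D_1,\qquad \mathbb E[D_1^2]\preceq rb\,\mathrm{Id}.\tag{14}
$$

Let $W=\sum_{i=1}^nD_i=n(\Psi_k-\widehat\Psi_k)$ and $F(\theta)=\mathbb E\operatorname{Tr}e^{\theta W}$. As $W$ is bounded and the $D_i$ are i.i.d., $F'(\theta)=n\,\mathbb E\operatorname{Tr}[D_1e^{\theta W}]$.

Let $D'$ be a copy of $D_1$ independent of the sample, and put $W'=W-D_1+D'$. The pairs $(W,W')$ and $(W',W)$ have the same law, and $\mathbb E[D']=0$. Therefore, for $\theta\ge0$,

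$$
\begin{aligned}
F'(\theta)&=n\,\mathbb E\operatorname{Tr}\big[(W-W')e^{\theta W}\big]
=\frac n2\,\mathbb E\operatorname{Tr}\big[(W-W')(e^{\theta W}-e^{\theta W'})\big]\\
&\le\frac{n\theta}2\,\mathbb E\operatorname{Tr}\big[(D_1-D')^2e^{\theta W}\big]
=\frac{n\theta}2\,\mathbb E\operatorname{Tr}\big[(D_1^2+\mathbb E[D_1^2])\,e^{\theta W}\big]\\
&\le nrb\,\theta F(\theta)-\frac{(r-b)\theta}2F'(\theta).
\end{aligned}
$$

The second line uses (13) and the symmetry of the pair. The third uses (14) and $e^{\theta W}\succeq0$. Moving the last term to the left and dividing by $1+(r-b)\theta/2\ge1$, we obtain $F'(\theta)\le nrb\,\theta F(\theta)$. Since $F(0)=k$,

$$
\mathbb E\big[e^{\theta\lambda_{\max}(W)}\big]\le F(\theta)\le k\,e^{nrb\theta^2/2}.
$$

Choose $\theta=6\log(n)/(n\tau_k)$. The value of $\mathfrak c$ gives $n\tau_k^2\ge6rb\log n$, hence $nrb\theta^2/2\le3\log n$ and

$$
\mathbb E\big[n^{6\lambda_{\max}(\Psi_k-\widehat\Psi_k)/\tau_k}\big]\le k\,n^3 .
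$$

Summing over $k\le n$ gives $\mathbb E[n^{6\Delta}]\le n^5$. $\square$

**4.3. Proof of Lemma 2.** Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb E[e^Z]\le e^{\ell^2/8}$ if $Z$ is centered and takes its values in an interval of length $\ell$.

Write $\mathbb E^*$ for the expectation given the inspection times, and let $v\in\mathbb R^{2n}$. Conditionally on these times, the $n$ variables $v_i\varepsilon_i+v_{n+i}\varepsilon_{n+i}$ are independent and centered, and the $i$th lies in an interval of length $|v_i|+|v_{n+i}|$. Hence

$$
\mathbb E^*\big[e^{v\cdot\vec\varepsilon}\big]\le\exp\Big(\frac18\sum_{i=1}^n(|v_i|+|v_{n+i}|)^2\Big)\le e^{|v|^2/4}.
$$

Following Hsu et al. (2012), let $G$ be a standard Gaussian vector of $\mathbb R^{2n}$, independent of the sample. Given the inspection times, $|\Pi_kG|^2$ is a chi-square variable with at most $k$ degrees of freedom. Integrating $e^{(\Pi_kG)\cdot\vec\varepsilon}$ first in $G$, or first in $\vec\varepsilon$, we find

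$$
\mathbb E^*\big[e^{|\Pi_k\vec\varepsilon|^2/2}\big]=\mathbb E^*\big[e^{(\Pi_kG)\cdot\vec\varepsilon}\big]\le\mathbb E^*\big[e^{|\Pi_kG|^2/4}\big]\le2^{k/2}.
$$

Jensen's inequality now gives

$$
e^{\mathbb E[\xi]/2}\le\mathbb E\big[e^{\xi/2}\big]\le1+\sum_{j=1}^\infty\Big(\frac2e\Big)^{j/2}=\frac1{1-\sqrt{2/e}}<7.1<e^2 .\qquad\square
$$
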